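# When Not to Rescale: Greedy Contextual Bandits Warm-Started in the Wrong Units

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a bandit's pre-training and deployment rewards are recorded in different units, the accepted remedy is to estimate the latent scale and correct for it. This paper asks what the correction loses. We study greedy least squares on the pooled data, with no bonus and no randomisation, when the mismatch makes pre-training rewards look too good. For monotone and Lipschitz models on an interval, under any context distribution, the mismatch alone supplies enough exploration to attain the minimax regret rate up to logarithmic factors. With two arms, $N$ uncorrected samples give regret $\tilde O(T/N+N)$, while the same samples corrected by the true scale can give $\Omega(T/\sqrt N)$. We then determine which models benefit. Over a finite domain, a closed convex cone of nonnegative models admits $\tilde O(\sqrt T)$ regret if it is closed under pointwise maxima. Otherwise some noiseless instance has linear regret. Linear models with dependent feature directions are of the second kind.**

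***Index Terms*—multi-armed bandits, warm-start, greedy algorithm, shape-constrained regression**

## I. Introduction

Warm starting spares a bandit some early mistakes by supplying data gathered before deployment [1], [2], [3]. Such data seldom match the deployed system. A database tuner pre-trained on a fast machine, for instance, sees execution times that are all too short by an unknown factor. Oetomo et al. [1] model this by a latent scale $\kappa$, which they estimate and remove. Their baselines include an *oblivious* learner that leaves the mismatch in place. Other work on biased offline data likewise treats the bias as a harm to be limited [3], [4], [5].

Yet the tuner in this example believes each untried configuration to be faster than it is, and so has a reason to try it. *When does a unit mismatch do all the exploring that a bandit needs, so that correcting it is a mistake?*

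To isolate this effect we remove every other source of exploration. Greedy learners are known to succeed in linear models with diverse contexts [6], [7], and to fail on plain arms even after a correctly scaled warm start [8]. Slivkins et al. [9] characterise greedy learning for arbitrary finite classes. They find that it fails on almost all Lipschitz contextual instances, and suggest that success needs both context diversity and a parametric model.

The closest positive idea is optimistic initialisation [10], [11], including greedy play with pseudo-observations [12]. On plain arms it amounts to a bonus inversely proportional to the number of pulls, and such bonuses are known to give $\tilde O(\sqrt T)$ regret [13]. These analyses keep one estimate per table entry. Under function approximation, data at one point can erase the optimism at another [14]. Optimal algorithms for general classes therefore randomise [15], add confidence bonuses [16], or alter the fitting objective [17].

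We show that plain least squares can be enough, and say exactly when.

- **Optimal rates.** For classes defined by constraints on differences of values, the oblivious greedy learner matches, up to logarithms, the regret of the best general reductions to regression [15] (Theorem 5). In particular, greedy isotonic or Lipschitz regression attains the minimax rate $T^{2/3}$ with no context diversity.
- **A characterisation.** Closure under pointwise maxima is sufficient for sublinear regret (Theorem 4). For convex classes on finite domains it is also necessary (Theorem 6). For cones, this separates $\tilde O(\sqrt T)$ from $\Omega(T)$ regret (Corollary 7).
- **The cost of correcting.** A greedy learner may need about $N^2$ samples in the right units to match $N$ samples in the wrong ones (Proposition 8).

To our knowledge, the first result is the first minimax-rate guarantee for optimistic initialisation with shape-constrained regression. The link between lattices and order-preserving optimisation is classical [18], [19], and we use it. The main new ingredient is a weighted energy inequality, which limits how often the same optimism can be spent on different actions.

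## II. Background: Contextual Bandits with Pre-Training

In round $t=1,\dots,T$ the learner:

1) observes a context $x_t\in\mathcal X$, drawn independently from $P$;
2) pulls an arm $a_t\in[k]$; and
3) receives a reward with mean $f_\star(x_t,a_t)$, drawn independently given the context and arm.

The function $f_\star$ belongs to a known class $\mathcal F$ on $\mathcal Z=\mathcal X\times[k]$. With $\pi_\star$ an optimal policy, the expected regret is
$$Reg(T)=\mathbb E\sum_{t=1}^T\big[f_\star(x_t,\pi_\star(x_t))-f_\star(x_t,a_t)\big].$$

Beforehand, the learner receives $N$ independent pre-training samples. Their context–arm pairs have law $\nu$, and their mean reward is $f_\star+b$.

Except in Theorem 6, all rewards and all members of $\mathcal F$ take values in $[0,1]$. Costs are handled by negation and translation. We assume that $\mathcal F$ is sequentially compact under pointwise convergence, so the minimisers below exist, and we take measurability for granted.

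*a) Over-scaling:* We assume $0<\beta\le b\le B$ everywhere. A latent scale $\kappa$, as in [1], gives $b=(1/\kappa-1)f_\star$. The assumption then holds for rewards bounded away from zero when $\kappa<1$, and for costs bounded away from zero when $\kappa>1$. Additional drift is allowed if it leaves $b$ in this range. The learner is not told $\kappa$, $\beta$ or $B$.

*b) Coverage:* Let $p_\star$ be the law of $(x,\pi_\star(x))$ for $x\sim P$. We assume $p_\star\le\Gamma\nu$. Pre-training on contexts from $P$ with uniformly random arms gives $\Gamma=k$.

*c) Notation:* We write $\nu[h]=\int h\,d\nu$ and $\ell=1+\log T$. The symbols $\vee$ and $\wedge$ denote pointwise maximum and minimum.

## III. Warm Starting without Rescaling

### A. The Oblivious Greedy Learner

**Algorithm 1** Oblivious Greedy Warm Start

```
Require: model class F, pre-training samples D
1: for t = 1, ..., T do
2:     f_t <- least-squares fit to D over F
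3:     observe x_t and pull the first arm a_t maximising f_t(x_t, .)
4:     observe r_t and add (x_t, a_t, r_t) to D
5: end for
```

For an unconstrained linear class, line 2 is the estimator of [1] with $\kappa$ fixed at $1$ and the pre-training Gram matrix as initial precision.

Let $\pi_t$ be the policy of round $t$, let $p_t$ be the law of $(x,\pi_t(x))$ for $x\sim P$, and let $q_t=\sum_{s<t}p_s$. The population version of the loss in line 2 is
$$L_t(f)=N\nu[(f-f_\star-b)^2]+q_t[(f-f_\star)^2].$$
The fit enters our bounds only through its excess risk,
$$\mathcal E_t=L_t(f_t)-\min_{\mathcal F}L_t,\qquad \mathcal C=\max_{t\le T}\mathbb E\,\mathcal E_t .$$

Put $\|h\|_t^2=(N\nu+q_t)[h^2]$. The identity $L_t(f)+L_t(f')-2L_t(\tfrac{f+f'}2)=\tfrac12\|f-f'\|_t^2$ shows that, for convex $\mathcal F$ and $f,f'\in\mathcal F$,
$$\|f-f'\|_t^2\le2\big(L_t(f)-\min_{\mathcal F} L_t\big)+2\big(L_t(f')-\min_{\mathcal F} L_t\big).\tag{1}$$

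We first check that $\mathcal C$ has its usual size, despite the bias and the adaptive sampling. The argument is a standard offset-process bound in the manner of [20]. For a distribution $Q$ on $\mathcal X$, set $\|h\|_Q^2=\int\max_ah(x,a)^2\,dQ$.

**Lemma 1.** *Let $\mathcal F$ be convex, $A\ge1$ and $0<\zeta<2$. Suppose that, for every $Q$ and $u\in(0,1]$, at most $\exp(Au^{-\zeta})$ brackets of $\|\cdot\|_Q$-width at most $u$ cover $\mathcal F$. With $M=N+T$ and an absolute constant $K$,*
$$\mathcal C\le\frac{K}{2-\zeta}\,A^{2/(2+\zeta)}M^{\zeta/(2+\zeta)} .$$

*Proof.* Since $\mathcal C\le M$, we may assume $A\le M$. Fix $t$. Let $\psi_i(f)$ be the squared loss on the $i$th sample available in round $t$, and let
$$X(f)=\sum_i\big(\mathbb E_{i-1}\psi_i(f)-\psi_i(f)\big).$$
The sum of the conditional expectations equals $L_t(f)$ plus a term free of $f$. If $U$ minimises $L_t$, then $\mathcal E_t\le X(f_t)-X(U)$. Together with (1), this gives
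$$\tfrac12\mathcal E_t\le X(f_t)-X(U)-\tfrac14\|f_t-U\|_t^2 .$$

Set $\alpha=(A/M)^{1/(2+\zeta)}$ and $H=A\alpha^{-\zeta}=M\alpha^2$. Let $Q=(N\nu_{\mathcal X}+TP)/M$, where $\nu_{\mathcal X}$ is the context marginal of $\nu$. Take $[0,1]$-valued brackets of width at most $\alpha$ for $Q$, and fix one member of $\mathcal F$ in each. Write $\bar f$ for the representative of $f$. Then $\|f-\bar f\|_t^2\le H$, so $\|\bar f-\bar f'\|_t^2\le3\|f-f'\|_t^2+6H$, and
$$\tfrac12\mathcal E_t\le\max_{\bar f,\bar f'}\Big\{X(\bar f)-X(\bar f')-\tfrac1{12}\|\bar f-\bar f'\|_t^2\Big\}+\tfrac H2+2\sup_f|X(f)-X(\bar f)| .$$

A difference of two losses is at most $\min\{1,2|\bar f-\bar f'|\}$ in size. Using $e^y\le1+y+y^2$ for $|y|\le1$, each expression $Z$ in braces satisfies $\mathbb Ee^{Z/48}\le1$. The expected maximum is therefore at most $96H$.

For the supremum, generate the data from independent seeds $\omega_1,\dots,\omega_M$. Each holds a context and the rewards of all arms, and a pre-training seed also holds its arm. Let $\psi_i'$ be the loss obtained by replacing $\omega_i$ with an independent copy $\omega_i'$, keeping the past fixed. By Jensen's inequality we may replace $X$ by $Y=\sum_i(\psi_i'-\psi_i)$.

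Condition on the unordered pairs $\{\omega_i,\omega_i'\}$, and let $\hat Q$ be the empirical law of their $2M$ contexts. The increments of $Y$ are now conditionally symmetric. By Azuma's inequality, $Y$ is subgaussian for the semimetric $4\sqrt M\|\cdot\|_{\hat Q}$.

Dudley's bound [21, Cor. 2.2.8] states that the expected oscillation of a subgaussian process at distance $\delta$ is at most a constant times $\int_0^\delta\sqrt{\log D(u)}\,du$, where $D$ is the packing number. Let $\hat\alpha$ be the largest $\hat Q$-width of our brackets. The conditional expectation of the supremum is then at most a constant times $\sqrt{AM}\,\hat\alpha^{1-\zeta/2}/(2-\zeta)$.

Finally, each bracket's squared width, summed over the $2M$ contexts, is a sum $Z'$ of independent $[0,1]$ variables with $\mathbb EZ'\le2H$. Hence $\mathbb Ee^{Z'}\le e^{2(e-1)H}$, and maximising over the $e^H$ brackets gives $\mathbb E\hat\alpha^2\le3\alpha^2$. Jensen's inequality and $\sqrt{AM}\alpha^{1-\zeta/2}=H$ complete the proof. □

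We say that $\mathcal F$ has *$m$ labels* if its members depend on $z\in\mathcal Z$ only through a fixed label taking $m$ values. Such a class needs at most $(2/u)^m$ brackets. If it is convex, taking $\zeta=1/\log M$ gives $\mathcal C=O(m\log M)$.

### B. Structure of the Model Class

Call $\mathcal F$ *max-closed* or *min-closed* if it is closed under $\vee$ or $\wedge$, respectively. Call it *$\Lambda$-lowerable* if, for every $F\in\mathcal F$ with $F\ge f_\star$ and every $h\in(0,1]$, some $G\in\mathcal F$ satisfies
$$\min\{F-f_\star,h\}\le F-G\le\min\{F-f_\star,\Lambda h\}.\tag{2}$$

*a) Difference classes:* For any $\varrho:\mathcal Z^2\to(-\infty,\infty]$, consider all $[0,1]$-valued functions with $f(z)-f(z')\le\varrho(z,z')$ for all $z,z'$. This class is convex, max-closed and min-closed. It is $1$-lowerable, with $G=(F-h)\vee f_\star$. Examples are tables, Lipschitz functions, functions monotone in a partial order, and Lipschitz corrections to a fixed predictor.

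*b) Cones:* Suppose that $\mathcal F$ is max-closed, is closed under multiplication by scalars in $[0,1]$, and has $f_\star\ge1/\Lambda$. Then $G=f_\star\vee F/(1+\Lambda h)$ satisfies (2).

### C. Regret Analysis

Let $\rho_t=p_\star[f_\star]-p_t[f_\star]$, so that $Reg(T)=\mathbb E\sum_t\rho_t$. Let $O_t=p_t[(f_t-f_\star)_+]$ be the overestimate on the actions played.

**Lemma 2.** *If $\mathcal F$ is max-closed, then $L_t(f\vee f_\star)\le L_t(f)$ for all $f\in\mathcal F$, and*
$$\rho_t\le O_t+\frac{\Gamma\mathcal E_t}{2\beta N}.$$

*Proof.* Where $f<f_\star$, we have $(f-f_\star-b)^2-b^2\ge2\beta(f_\star-f)$. Hence
$$L_t(f)-L_t(f\vee f_\star)\ge2\beta N\,\nu[(f_\star-f)_+].$$
For $f=f_t$ the left side is at most $\mathcal E_t$, because $f_t\vee f_\star\in\mathcal F$. Since $\pi_t$ is greedy, $\rho_t\le p_\star[f_\star-f_t]+p_t[f_t-f_\star]$. Now apply $p_\star\le\Gamma\nu$. □

Over-scaling thus penalises underestimation linearly rather than quadratically. This is the source of the rate $1/N$ in place of $1/\sqrt N$. The next lemma is a form of the potential lemma of [16].

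**Lemma 3.** *For any $I\subseteq[T]$ and any functions $h_t:\mathcal Z\to[0,1]$,*
$$\sum_{t\in I}p_t[h_t]\le k+\Big(k\ell\sum_{t\in I}q_t[h_t^2]\Big)^{1/2}.$$

*Proof.* Let $\bar P$ be the product of $P$ with counting measure on $[k]$. It has mass $k$. With respect to $\bar P$, the density of $p_t$ is $\chi_t(x,a)=\mathbb 1\{\pi_t(x)=a\}$, and that of $q_t$ is $c_t=\sum_{s<t}\chi_s$. Each pair has $\chi_t=1$ and $c_t=0$ at most once, which contributes at most $k$. On the remaining terms apply Cauchy–Schwarz, using $\sum_{t:c_t\ge1}\chi_t/c_t\le\ell$. □

**Theorem 4.** *If $\mathcal F$ is max-closed, Algorithm 1 satisfies*
$$Reg(T)\le\frac{\Gamma\mathcal CT}{2\beta N}+\sqrt{k\ell T(B^2N+\mathcal C)}+k.\tag{3}$$
*If $\mathcal F$ is also convex and $\Lambda$-lowerable with $m$ labels, then*
$$Reg(T)\le\frac{\Gamma\mathcal CT}{2\beta N}+2m(1+\Lambda BN\ell)+\sqrt{2k\ell\,\mathcal CT}+k.\tag{4}$$

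*Proof.* We have $q_t[(f_t-f_\star)^2]\le L_t(f_t)\le L_t(f_\star)+\mathcal E_t\le B^2N+\mathcal E_t$. Lemmas 2 and 3 and Jensen's inequality give (3).

For (4), Lemma 2 provides a minimiser $U_t\ge f_\star$ of $L_t$. Write $w_t=U_t-f_\star$, and apply (2) to $U_t$. The derivative of $L_t$ at $U_t$ towards $G$ is nonnegative, so
$$q_t[w_t\min\{w_t,h\}]\le q_t[w_t(U_t-G)]\le N\nu[(b-w_t)(U_t-G)]\le\Lambda BNh .$$
Dividing by $h$ and letting $h\downarrow0$ gives $q_t[w_t]\le\Lambda BN$. For each label $j$, therefore, $w_t(j)\le\Lambda BN/q_t(j)$.

The rounds with $q_t(j)<1$ put total mass at most $2$ on $j$. Over the other rounds, $\sum_tp_t(j)/q_t(j)\le2\log T$. Hence $\sum_tp_t[w_t]\le2m(1+\Lambda BN\ell)$.

Finally, $O_t\le p_t[w_t]+p_t[|f_t-U_t|]$. Bound the last terms by (1) and Lemma 3, and apply Lemma 2. □

Bound (3) gives no better than $T^{2/3}$ even when $\mathcal C$ is constant, and (4) is useless on infinite domains. The difficulty is that the optimism of one large unplayed region can prop up many different actions in turn. Our main theorem shows that min-closure limits this effect, whatever the size of the domain.

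**Theorem 5.** *If $\mathcal F$ is convex, max-closed, min-closed and $\Lambda$-lowerable, Algorithm 1 satisfies*
$$Reg(T)\le\frac{\Gamma\mathcal CT}{\beta N}+9\Lambda BN\ell^2+14\sqrt{k\ell\,\mathcal CT}+6k\ell .$$

*Proof.* Fix an interval of rounds $I=[t_1,t_2]$ and an earlier round $t_0<t_1$. Put $F=f_{t_0}\vee f_\star$ and $\phi=F-f_\star$. The first three steps hold on every sample path.

*1) A Decreasing Surrogate:* Set $W_{t_0-1}=F$. For $t_0\le t\le t_2+1$, let $W_t$ minimise $L_t$ over
$$\{f\in\mathcal F:f_\star\le f\le W_{t-1}\}.$$
Set $W_{t_2+2}=f_\star$, and write $w_t=W_t-f_\star$. We claim that
$$L_t(W_t)-\min_{\mathcal F}L_t\le\mathcal E_{t_0}\qquad(t_0\le t\le t_2+1).\tag{5}$$

For $t=t_0$ this follows from Lemma 2. For the inductive step, let $U\ge f_\star$ minimise $L_{t+1}$ over $\mathcal F$. The function $U\wedge W_t$ is feasible for $W_{t+1}$. Since the loss is an integral of a pointwise function,
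$$\begin{aligned}L_{t+1}(W_{t+1})-L_{t+1}(U)&\le L_{t+1}(U\wedge W_t)-L_{t+1}(U)\\&=L_{t+1}(W_t)-L_{t+1}(U\vee W_t)\\&\le L_t(W_t)-L_t(U\vee W_t)\le\mathcal E_{t_0}.\end{aligned}$$
The third line uses $f_\star\le W_t\le U\vee W_t$, and then the inductive hypothesis. This proves (5).

By (1), $q_t[(f_t-W_t)^2]\le2(\mathcal E_t+\mathcal E_{t_0})$. Also $\sum_{t\in I}p_t[w_t-w_{t+1}]\le k$, because $p_t\le\bar P$ and $w_t$ decreases within $[0,1]$. Lemma 3 now yields
$$\sum_{t\in I}O_t\le\sum_{t\in I}p_t[w_{t+1}]+2k+\Big(2k\ell\sum_{t\in I}(\mathcal E_t+\mathcal E_{t_0})\Big)^{1/2}.\tag{6}$$

*2) A Weighted Energy Inequality:* Fix $h\in(0,1]$, and let $G$ lower $F$ as in (2). Define
$$u_t=(W_t-G)_+\in[0,\Lambda h],\qquad d_t=u_t-u_{t+1}\ge0 .$$
For $t_0\le t\le t_2+1$, the function
$$W_t-d_t=W_t\wedge(W_{t+1}\vee G)$$
belongs to $\mathcal F$ and lies between $f_\star$ and $W_t$. It is therefore feasible for the convex problem defining $W_t$. First-order optimality gives
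$$q_t[w_td_t]\le N\nu[(b-w_t)d_t]\le BN\nu[d_t].$$
Sum over $t$. The right side telescopes to at most $\Lambda BNh$. Expanding $q_t$ on the left and dropping nonnegative terms,
$$\sum_{s\in I}p_s\Big[\sum_{t=s+1}^{t_2+1}w_td_t\Big]\le\Lambda BNh .$$

On the set $\{\phi\le h\}$, (2) forces $G=f_\star$. There $w_td_t=w_t(w_t-w_{t+1})\ge\frac12(w_t^2-w_{t+1}^2)$, so the inner sum is at least $\frac12w_{s+1}^2$. Thus, for every $h\in(0,1]$,
$$\sum_{s\in I}p_s\big[w_{s+1}^2\mathbb 1\{\phi\le h\}\big]\le2\Lambda BNh .$$

Let $\bar\phi=\phi\vee T^{-1}$. Since $1/\bar\phi=1+\int_{1/T}^1\mathbb 1\{\phi\le h\}h^{-2}\,dh$, integrating over $h$ gives
$$\sum_{s\in I}p_s\big[w_{s+1}^2/\bar\phi\big]\le2\Lambda BN\ell .\tag{7}$$

*3) Greedy Play Controls the Weight:* For every $(x,a)$ we have $f_{t_0}(x,a)\le f_{t_0}(x,\pi_{t_0}(x))$. Consequently
$$\phi(x,a)\le(f_{t_0}-f_\star)_+(x,\pi_{t_0}(x))+\max_{a'}f_\star(x,a')-f_\star(x,a).$$
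All rounds share the context law $P$, so $p_s[\phi]\le O_{t_0}+\rho_s$. Combining (7) with $w\le\bar\phi/6+\frac32w^2/\bar\phi$,
$$\sum_{s\in I}p_s[w_{s+1}]\le\frac16\sum_{s\in I}\big(O_{t_0}+\rho_s+T^{-1}\big)+3\Lambda BN\ell.\tag{8}$$

*4) Combining the Epochs:* For $0\le j\le J=\lfloor\log_2T\rfloor$, let $I_j=[2^j,2^{j+1})\cap[T]$ and $R_j=\sum_{t\in I_j}\mathbb EO_t$. Let $R=\sum_jR_j$ and $\epsilon=\Gamma\mathcal C/(2\beta N)$.

For $I=I_j$ with $j\ge1$, choose the round $t_0\in I_{j-1}$ with the smallest $\mathbb EO_{t_0}$. This choice is deterministic, and $|I_j|\,\mathbb EO_{t_0}\le2R_{j-1}$. Take expectations in (6) and (8), and use Lemma 2:
$$R_j\le\tfrac16\big(2R_{j-1}+R_j+|I_j|(\epsilon+T^{-1})\big)+3\Lambda BN\ell+2k+2\sqrt{k\ell\,\mathcal C|I_j|}.$$

Sum over $j$, using $R_0\le1$ and $\sum_j\sqrt{|I_j|}\le3.5\sqrt T$. The terms in $R$ on the right total at most $R/2$, so
$$R\le\tfrac73+\tfrac13\epsilon T+J(6\Lambda BN\ell+4k)+14\sqrt{k\ell\,\mathcal CT}.$$
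The theorem follows from $Reg(T)\le R+\epsilon T$ and $J\le\frac32(\ell-1)$. □

For $\Gamma=k$, constant $\beta$ and $\Lambda$, and $N\asymp\sqrt{k\mathcal CT}$, the bound is $\tilde O(\sqrt{k\mathcal CT})$. This is the order obtained in [15] with explicit randomisation.

**Remark 1.** *Lowerability cannot be dropped, and the $\sqrt{NT}$ term in (3) is tight.* Let $N\le T$ and $\tau=\sqrt{N/T}$. In the only deployment context, let arms 1 and 2 have values $\frac14+\tau v$ and $\frac14+\tau/20$. In a second context, let both have value $\frac14+v$. Letting $v$ range over $[0,\frac12]$ gives a convex class that is max-closed and min-closed.

Take true parameter $v=0$, scale $\kappa=\frac13$, uniform $\nu$ and no noise. With probability tending to one as $N$ grows, the second context receives $N_1\ge N/3$ pre-training samples. The fitted $v$ is then always at least $N_1/(2(N_1+2N))\ge1/14$. Arm 1 is pulled in every round, for a regret of $\sqrt{NT}/20$.

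### D. Max-Closure Is Necessary

Let $\mathcal G\subseteq\mathbb R^m$. In an *instance over $\mathcal G$*, each context–arm pair has a label in $\{0,\dots,m\}$, and the model class is $\mathbb R\times\mathcal G$. Label $0$ is a baseline action with its own free value.

**Theorem 6.** *Let $\mathcal G$ be closed and convex, and let $\gamma=1/\kappa-1$. Suppose that $g,g'\in\mathcal G$ satisfy $g\vee g'\notin\mathcal G$, and that $\gamma g$ and $\gamma g'$ are strictly positive. Then there is a noiseless two-armed instance over $\mathcal G$, with finitely many contexts, $\nu$ of full support and $b=\gamma f_\star>0$, on which Algorithm 1 has*
$$Reg(T)\ge c\,(T-c'N)$$
*for all $T$ and all sufficiently large $N$. The constants $c,c'>0$ do not depend on $N$ or $T$.*

*Proof.* *1) A Pessimistic Limit:* Let $u$ maximise the sum of coordinates over the compact set $\{u\in\mathcal G:g\le u\le g\vee g'\}$. Then $\gamma u>0$. Since $u\ne g\vee g'$, the set $E=\{j:u_j<g_j'\}$ is nonempty.

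Let $\mathcal D$ consist of the vectors $d\in\mathcal G-u$ that are nonpositive outside $E$ and positive somewhere in $E$. It contains $g'-u$. Choose $d\in\mathcal D$ for which $S=\{j\notin E:d_j=0\}$ is largest, and pick $j_0$ with $d_{j_0}>0$. By convexity we may shrink $d$ so that $d_{j_0}\le\gamma u_{j_0}$.

For positive weights $v_j$, let $e$ be the unique minimiser of
$$\Phi(y)=\sum_jv_j(y_j-\gamma u_j)^2\quad\text{over}\quad\{y\in\mathcal G-u:\ y_j=0\text{ for }j\in S\}.$$
Take the weights other than $v_{j_0}$ so small that $\Phi(d)<v_{j_0}(\gamma u_{j_0})^2$. Then $\Phi(e)\le\Phi(d)$ forces $e_{j_0}>0$.

We claim that $e$ has a negative coordinate. Suppose instead that $e\ge0$.

- If $e$ vanishes outside $E$, adding a small multiple of $e$ to $u$ contradicts the choice of $u$.
- Otherwise $e_j>0$ for some $j\notin E\cup S$, while $d$ is negative everywhere outside $E\cup S$. Move from $d$ towards $e$ until a coordinate outside $E\cup S$ first vanishes. This point lies in $\mathcal D$ and has a larger zero set, contradicting the choice of $d$.

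So $e_{j_1}<0$ for some $j_1\notin S$. Put $\Delta=\frac12\min\{|e_{j_1}|,|u_{j_1}|\}$.

*2) The Instance:* The contexts are $0,\dots,m$ and $\diamond$. In context $j$, both arms have label $j$. In context $\diamond$, arm 1 has label $j_1$ and arm 2 has label $0$.

The true values are $u$, together with $u_0=u_{j_1}-\Delta$. Thus $\gamma u_0>0$, and arm 1 is better at $\diamond$ by $\Delta$. Normalise $v$ to have sum $\frac12$, and choose $\nu$ of full support giving probability $v_j$ to label $j\ge1$.

The fitted baseline is an average of $u_0$ and $u_0+\gamma u_0$, so it is at least $u_0$. The fit on the other labels is $u+\hat e$, where $\hat e$ minimises
$$\sum_j\hat v_j(y_j-\gamma u_j)^2+\sum_jn_jy_j^2\quad\text{over }y\in\mathcal G-u .$$
Here $N\hat v_j$ and $Nn_j$ count the pre-training and deployment samples with label $j$.

Suppose that $\hat v\to v$, that $n_j\to\infty$ on $S$, and that $n_j\to0$ elsewhere. The objective at $e$ tends to $\Phi(e)$. The minimisers are therefore bounded, and each limit point vanishes on $S$ and has $\Phi$-value at most $\Phi(e)$. Hence $\hat e\to e$. It follows that for some $\eta>0$, we have $\hat e_{j_1}<-\Delta$ whenever
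$$\|\hat v-v\|_\infty\le\eta,\qquad n_j\ge1/\eta\ \ (j\in S),\qquad n_j\le\eta\ \ (j\notin S).\tag{9}$$

*3) Getting Stuck:* Let $c'=\lceil4(m+1)/\eta\rceil$ and $P(\diamond)=\min\{\frac12,\eta/(2c')\}$. Spread the rest of $P$ uniformly over $S\cup\{0\}$.

In the first $c'N$ rounds, each context in $S$ has expected count at least $2N/\eta$, and $\diamond$ has expected count at most $\eta N/2$. For large $N$, with probability at least $\frac12$, the baseline has been sampled and (9) holds after these rounds.

While (9) holds, the learner prefers the baseline at $\diamond$. No label outside $S\cup\{0\}$ is then played, so (9) holds forever. This gives the bound with $c=\frac12P(\diamond)\Delta$. □

In this instance, multiplying the pre-training rewards by the true $\kappa$ gives zero regret, provided every label appears in pre-training. The failure is caused entirely by the units.

**Corollary 7.** *Let $\mathcal G\subseteq\mathbb R^m$ be a closed convex cone containing a strictly positive vector. Fix $\kappa\in(0,1)$ and take $N=\lceil\sqrt T\rceil$. Consider instances over $\mathcal G$ with fits restricted to $[0,1]$, $0<f_\star\le\kappa$, $b=(1/\kappa-1)f_\star$ and $\Gamma<\infty$.*

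1) *If $\mathcal G\cap\mathbb R_+^m$ is max-closed, every instance has $Reg(T)=O(\sqrt T\log T)$.*
2) *Otherwise, some noiseless instance has $Reg(T)=\Omega(T)$.*

*Proof.* The first case follows from (4), Lemma 1 and Section III-B. In the second, take nonnegative $g,g'\in\mathcal G$ with $g\vee g'\notin\mathcal G$. Since $\mathcal G$ is a closed cone, we may perturb and scale them into $(0,\kappa]^m$. Apply Theorem 6 to $\mathcal G\cap[0,1]^m$. The resulting instance has $0<f_\star\le\kappa$, and the restriction on the baseline is never active. □

## IV. Examples

### A. Two Arms

**Proposition 8.** *For every large $N$ there is a two-armed instance with one context and $\kappa=\frac12$ on which:*

1) *Algorithm 1 has regret $\tilde O(T/N+N)$;*
2) *greedy least squares, after rescaling by the true $\kappa$, has regret $\Omega(T/\sqrt N)$; and*
3) *greedy play on the dynamically rescaled estimator of [1] has regret $\Omega(T/\sqrt N)$.*

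*Proof.* Let $\sigma=\frac18$ and $\Delta=3\sigma/\sqrt N$. Deployment rewards have means $\frac14+\Delta$ and $\frac14$, with noise uniform on $\{\pm\sigma\}$. Pre-training rewards are twice such rewards, and $\nu$ is uniform. The first claim is (4).

The second follows the usual lock-in argument [8]. After rescaling, the pre-training samples have the deployment distribution. Condition on each arm receiving at least $N/3$ of them.

By the central limit theorem, arm 1 starts with average below $\frac14-\Delta$ with probability bounded away from zero. Independently, apply Doob's inequality to the reverse martingale of arm 2's running averages. From the end of pre-training onwards, they all stay within $\Delta$ of $\frac14$, except with probability at most $3\sigma^2/(N\Delta^2)=\frac13$. On these two events arm 1 is never pulled.

For the third claim, let $\hat\mu$ be the vector of pre-training averages. On the same events, $\hat\mu_2>\hat\mu_1$. The estimator of [1] is $\hat\kappa\hat\mu+\hat\delta$, where $(\hat\kappa,\hat\delta)$ minimises the squared deployment error plus $\lambda\|\hat\delta\|^2$, and $\hat\kappa=1$ before any deployment data arrive. While only arm 2 has been pulled, the solution has $\hat\delta=0$ and $\hat\kappa>0$. The ranking therefore never changes. □

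At $N=\sqrt T$, correcting the units raises the worst-case regret from $\tilde O(T^{1/2})$ to $\Omega(T^{3/4})$.

### B. Monotone and Lipschitz Rewards

Let $\mathcal X=[0,1]$, and let each arm's reward be nondecreasing in $x$. Line 2 of Algorithm 1 is then isotonic regression. Monotone functions into $[0,1]$ have $L_2(Q)$ bracketing entropy $O(1/u)$, uniformly in $Q$ [21, Thm. 2.7.5]. The same bound holds for $1$-Lipschitz functions, in supremum norm.

For either class, with $k$, $\beta$ and $\Gamma$ fixed, Lemma 1 gives $\mathcal C=O((N+T)^{1/3})$. Theorem 5 with $N=\lceil T^{2/3}\rceil$ yields
$$Reg(T)=O(T^{2/3}\log^2T)\qquad\text{for every context distribution }P.$$

The rate $T^{2/3}$ is minimax optimal [22]. The standard lower bound hides order $T^{1/3}$ signs in bumps of height order $T^{-1/3}$, and adding a common linear trend makes the instances monotone. It is unaffected by pre-training, since $O(T)$ observations from either phase leave a constant fraction of the signs undetermined.

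### C. Linear Rewards

Let $\mathcal G=\{(\theta^{\mathsf T}x_j)_{j\le m}:\theta\in\mathbb R^d\}$ contain a strictly positive vector. Then *$\mathcal G\cap\mathbb R_+^m$ is max-closed exactly when the distinct directions among the $x_j$ are linearly independent.*

To see this, rescale the features so that $\mathcal G$ contains the constants, and merge duplicates. If the remaining features are independent, $\mathcal G$ contains every function on them. Conversely, choose a positive $g\in\mathcal G$ taking distinct values on distinct features. Max-closure puts $g\vee s$ in $\mathcal G$ for every constant $s>0$. These vectors span all functions on the features, which are therefore independent.

So any linear dependence between feature directions places the model in the second case of Corollary 7. Intuitively, once deployment data pin down a line at one point, pulling one end up pushes the other end down. Theorem 6 also covers unconstrained least squares, and costs with $\kappa>1$. For such linear models, it supports the decision in [1] to rescale.

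## V. Conclusions

A unit mismatch in the optimistic direction can replace exploration, and closure under pointwise maxima decides whether it does. For monotone and Lipschitz models on an interval, the mismatch gives plain greedy regression the minimax rate. For linear models with dependent features, it can turn an exactly correct direction into linear regret. A user who knows the scale to within a constant factor can obtain the favourable sign by deliberately overshooting.

Our results are theoretical. They assume independent contexts and bounded rewards, the optimal rates require $N$ to be matched to the horizon, and we have not optimised the dependence on $k$. It remains open whether the rate of Theorem 5 holds on infinite domains for convex regression, which is max-closed but not min-closed.
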